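# TIGHT ORACLE BOUNDS FOR ACTIVE SETS AND GRADIENTS OF PROJECTION LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A projection layer is cheap to differentiate once its active constraints are known. We determine what it costs to find them when the feasible set is an affine subspace, accessed through its projection, intersected with a known product of lines, half-lines and Lorentz cones. Let $\chi$ bound the ratio of the largest multiplier to the strict-complementarity margin, let $\sigma$ be a lower bound on the sine of the Friedrichs angle at the solution, and put $\Lambda=\sqrt\chi/\sigma$. For $\chi\ge12$, $\sigma\le1/\sqrt2$ and large dimension $d\ge\Lambda^{20}$, we prove that $\Theta(\Lambda\log d)$ affine projections are necessary and sufficient. The lower bound holds on polyhedra and against randomized solvers. It bounds the number of sequential rounds even when $d^{1/12}$ projections may be spent in batches or in preprocessing. Below the threshold, no such solver estimates the gradient of our instances noticeably better than a guess made without any projection. The upper bound is attained by an accelerated dual method that knows the parameters and caps the multipliers. For fixed $\chi$ and $\sigma$, the same method without the cap can need $\Omega(d^{1/4})$ steps, and Douglas–Rachford can need $\Omega(\sqrt d)$.

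## 1 INTRODUCTION

Networks for control, planning and resource allocation often enforce their constraints by ending in an optimization layer (Amos & Kolter, 2017; Grontas et al., 2026). A projection layer maps a raw output $y\in\mathbb R^d$ to

$$\bar y=\Pi_{\mathcal C}(y),\qquad \mathcal C=\mathcal C_1\cap\mathcal C_2, \tag{P}$$

using the projections onto the two simple blocks. The Active-Set Projection Layer (ASPL; Anonymous, 2027) reduces the backward pass to one linear solve on the active manifold. Its Theorem 2 shows that a solver contracting at rate $1-\delta$ finds this manifold in $\mathcal O(\delta^{-1}\log(1/\varrho))$ steps, where $\varrho$ is an identification radius. The rate $\delta$ is a separate hypothesis. It is not derived from the two geometric assumptions of ASPL, a complementarity margin and an angle between the blocks. We ask how fast any solver can be under those assumptions.

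Earlier work bears on this question in three ways. Qualitative results show that identification occurs eventually (Burke & Moré, 1988; Hare & Lewis, 2004). Quantitative results give upper bounds for particular methods. They either require strong convexity (Nutini et al., 2019), which the dual of (P) lacks, or are polynomial in a norm of the solution, which can grow with $d$ (Xiong, 2024; Díaz et al., 2026). Lower bounds for randomized matrix–vector algorithms draw their difficulty from an ill-conditioned linear system (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). In our problem the system at the solution can have condition number two. We know of no published lower bound on identification in terms of margin and angle.

Our main idea is to make the active set of each group of constraints a hidden rotation of the active set of the previous group. One projection then passes information across only one link of the chain. Our contributions are:

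**(C1) Identification in logarithmic dependence on $d$ (Theorem 1).** Given the parameters, a capped dual method finds the active manifold in $\mathcal O(\Lambda\log(\chi d))$ calls. It needs no contraction hypothesis and covers Lorentz cones.

**(C2) A matching lower bound (Theorem 2).** For $\chi\ge12$, $\sigma\le1/\sqrt2$ and large $d\ge\Lambda^{20}$, every randomized solver with at most $d^{1/12}$ calls needs $\Lambda\ln d/100$ rounds. The dependence on margin, angle and dimension is therefore optimal up to a constant.

**(C3) A threshold for gradients (Corollary 1).** In the same regime and on polyhedra, computing a gradient to error $0.49\|c\|$ for a cotangent $c$ costs the same, up to a constant, as computing it to error $\|c\|/d$.

**(C4) Standard solvers are far from optimal (Proposition 1).** From a zero start, Douglas–Rachford and Dykstra's algorithm can need $\Omega(\chi\sqrt d)$ steps at a constant angle.

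## 2 PROPOSED FRAMEWORK

### 2.1 The projection layer and its parameters

The block $\mathcal C_1$ is affine, and $P$ is the orthogonal projector onto its direction space. The block $\mathcal C_2$ is a product of lines and Lorentz cones $\{(x,t):\|x\|\le t\}$. A half-line is a Lorentz cone with no $x$-part. The *eigenvalues* of $(x,t)$ are $t\pm\|x\|$. The dual cone $\mathcal C_2^*$ has the same Lorentz factors and is $\{0\}$ on the lines.

A *multiplier* is a vector $\lambda^\star$ with

$$\bar y=\Pi_{\mathcal C_1}(y+\lambda^\star)\in\mathcal C_2,\qquad\lambda^\star\in\mathcal C_2^*,\qquad\langle\bar y,\lambda^\star\rangle=0. \tag{1}$$

These conditions imply $\bar y=\Pi_{\mathcal C}(y)$. In the notation of ASPL, $\lambda^\star=-\mathbf n_2$. Subscripts $i$ below index the cones.

**Assumption A (Margin).** A multiplier exists, and in every cone both eigenvalues of $\bar y_i+\lambda_i^\star$ are at least $\nu>0$.

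Each cone is then in one of three states:

- *interior*, where $\lambda_i^\star=0$;
- *apex*, where $\bar y_i=0$;
- *boundary*, where $\bar y_i=b(e,1)$ and $\lambda_i^\star=b'(-e,1)$ with $\|e\|=1$ and $b,b'\ge\nu/2$.

The states determine the active manifold. Let $\mathcal N$ be the normal space of the active manifold of $\mathcal C_2$. Its factors are $\{0\}$ for a line or an interior cone, the whole factor at an apex, and $\mathbb R(-e,1)$ on a boundary.

**Assumption B (Multiplier size).** The $t$-coordinate of every $\lambda_i^\star$ is at most $\tau=\chi\nu$, where $\chi\ge1$.

**Assumption C (Angle).** $\|Pv\|\ge\sigma\|v\|$ for all $v\in\mathcal N$, where $0<\sigma\le1$.

The best such $\sigma$ is the sine of the Friedrichs angle at the solution. We write $\mathcal P(d,\nu,\chi,\sigma)$ for the instances satisfying Assumptions A–C, and set $\Lambda=\sqrt\chi/\sigma$.

An instance is *polyhedral* if all its cones are half-lines. Its active set is $\mathcal A=\operatorname{supp}\lambda^\star$, and Assumption C reads $P_{\mathcal{AA}}\succeq\sigma^2I$. The Jacobian $J=D\Pi_{\mathcal C}(y)$ is the orthogonal projector onto $\{v\in\operatorname{range}P:v_{\mathcal A}=0\}$. The gradient for a cotangent $c$ is

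$$Jc=Pc-Pv,\qquad\text{where }\operatorname{supp}v\subseteq\mathcal A\text{ and }P_{\mathcal{AA}}v_{\mathcal A}=(Pc)_{\mathcal A} \tag{2}$$

(Anonymous, 2027, Corollary 1).

### 2.2 Block-projection solvers

**Definition 1 (Solver).** A solver knows $\mathcal C_2$ and $(d,\nu,\chi,\sigma)$. It may use randomness and unlimited computation. It learns about $\mathcal C_1$ only through *calls* $u\mapsto\Pi_{\mathcal C_1}(u)$, answered exactly. It may make adaptive *offline* calls before seeing $y$. It then receives $y$ and works in *rounds*. Each round is a batch of calls chosen from the information available before that round.

The model includes operator splitting, dual gradient methods, Krylov backward passes, and preconditioners built from products with $P$. A linear solve on a face is charged for the calls it uses.

### 2.3 Capped dual identification

The dual objective of (P) and its gradient are

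$$F(\lambda)=\tfrac12\|P\lambda\|^2+\langle\Pi_{\mathcal C_1}(y),\lambda\rangle,\qquad\nabla F(\lambda)=\Pi_{\mathcal C_1}(y+\lambda).$$

We minimize $F$ over the *capped cone* $\mathcal B$, which consists of the points of $\mathcal C_2^*$ whose $t$-coordinates are all at most $\tau$. Projecting onto $\mathcal B$ is a two-dimensional problem in each cone and needs no call.

> **Algorithm 1** Capped dual identification
>
> 1. Set $\lambda\leftarrow0$.
> 2. Repeat $\lceil\log_2(3\chi\sqrt d)\rceil$ times: replace $\lambda$ by the result of $\lceil10\Lambda\rceil$ unit steps of FISTA for $F$ over $\mathcal B$, started at $\lambda$.
> 3. Report cone $i$ as interior, boundary or apex if zero, one or two eigenvalues of $\lambda_i$ exceed $\nu/2$.

**Theorem 1 (Identification with capped multipliers).** *On every instance of $\mathcal P(d,\nu,\chi,\sigma)$, Algorithm 1 reports the state of every cone correctly after*

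$$\lceil10\Lambda\rceil\,\lceil\log_2(3\chi\sqrt d)\rceil$$

*calls. On a polyhedral instance, for any $c$ and $\epsilon\in(0,1)$, a further $\mathcal O(\sigma^{-1}\log(2/\epsilon))$ calls give $\hat g$ with $\|\hat g-Jc\|\le\epsilon\|c\|$.*

A wrongly placed multiplier raises $F$ only linearly. The cap turns this into quadratic growth on all of $\mathcal B$, with a constant independent of $d$. The curvature of the cones does not enter the bound. Appendix A2 gives the proof.

## 3 IDENTIFICATION AND ITS LIMITS

Neither randomness, nor moderate batching, nor moderate preprocessing improves Theorem 1.

**Theorem 2 (Lower bound for active sets and gradients).** *There is an absolute constant $d_0$ with the following property. Let $\nu>0$, $\chi\ge12$, $0<\sigma\le1/\sqrt2$ and $d\ge\max\{d_0,\Lambda^{20}\}$. There are a distribution on polyhedral instances of $\mathcal P(d,\nu,\chi,\sigma)$, all with the same $\mathcal C_2$, and a fixed unit vector $c$ such that the following holds.*

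*Suppose a solver makes at most $d^{1/12}$ calls in total, uses fewer than $\Lambda\ln d/100$ rounds, and outputs a set $\hat{\mathcal A}$ and a vector $\hat g$. Then, with probability at least $1-\exp(-d^{1/6})$,*

$$\hat{\mathcal A}\ne\mathcal A\qquad\text{and}\qquad\|\hat g-Jc\|\ge\tfrac12-d^{-1/5}.$$

The constant $1/2$ cannot be raised. Since $2J-I$ is orthogonal, the guess $\hat g=c/2$ has error exactly $1/2$ on every polyhedral instance.

**Corollary 1 (Optimal complexity).** *Under the parameter restrictions of Theorem 2, with $d_0$ large enough, consider solvers that succeed with probability at least $2/3$ on every instance.*

*(i) The optimal worst-case number of calls for identification on $\mathcal P(d,\nu,\chi,\sigma)$ lies between $\Lambda\ln d/100$ and $10\Lambda\ln d$.*

*(ii) For every $\epsilon\in[1/d,\,0.49]$, the optimal worst-case number of calls for computing $Jc$ to error $\epsilon\|c\|$ on the polyhedral instances is $\Theta(\Lambda\log d)$.*

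This settles how far the identification bound of ASPL can be improved in this regime. Suppose a solver makes $\mathcal O(1)$ calls per step and contracts at rate $1-\delta$ on the whole class. Suppose also that the ratio inside the logarithm of that bound is polynomial in $d$. The solver then identifies in $\mathcal O(\delta^{-1}\log d)$ calls, so Corollary 1 forces

$$\delta=\mathcal O(\sigma/\sqrt\chi).$$

The margin thus enters the true cost polynomially. For gradient accuracy $1/d$, finding the face costs a factor of order $\sqrt\chi$ more than the bound for the reduced backward solve.

The hard instance has three parts. Pairs of nearly parallel constraints encode signs, because exactly one member of each pair is active. Groups of such pairs form a chain in which a hidden rotation carries the sign vector of one group to that of the next. The signal decays at rate $\mathcal O(1/\Lambda)$ per link, and repeating the early groups keeps every multiplier of the same order. Dimension $d$ then has room for $\Omega(\Lambda\log d)$ links.

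The main difficulty is that sign vectors are not rotation invariant. A solver could try to discover them from the rotations directly, without following the chain. Lemmas 2 and 3 in Appendix A3 exclude this.

## 4 AN EXAMPLE FOR STANDARD SOLVERS

The Douglas–Rachford iteration used by ASPL is

$$z=\Pi_{\mathcal C_2}\big(\tfrac12(s+y)\big),\qquad s\leftarrow s+\omega\big(\Pi_{\mathcal C_1}(2z-s)-z\big),\qquad\omega\in(0,2). \tag{3}$$

It reads the active set from the clipped coordinates. We also consider the uncapped dual iteration on the orthant,

$$\lambda^{k+1}=\big[\tilde\lambda^k-\nabla F(\tilde\lambda^k)\big]_+,\qquad\tilde\lambda^k=\lambda^k+\beta_k(\lambda^k-\lambda^{k-1}), \tag{4}$$

with $\lambda^0=0$, $\beta_0=\beta_1=0$ and $\beta_k\in[0,1]$. It includes FISTA with any restart schedule. The choice $\beta_k\equiv0$ is Dykstra's algorithm.

**Proposition 1 (Cost of omitting the cap).** *Let $d\ge2$, $\chi\ge1$ and $M=\chi\sqrt{d-1}-2$. There is an instance of $\mathcal P(d,\nu,\chi,1/\sqrt2)$ with $\mathcal C_2=\mathbb R^d_+$ and an inactive constraint such that:*

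*(i) iteration (3), started at $s=0$, clips this constraint at every state reached after $k<M/2$ steps;*

*(ii) iteration (4) gives it a multiplier above $\nu/2$ whenever $1\le k<\sqrt M$, and whenever $1\le k<M$ if $\beta_k\equiv0$.*

**Table 1:** Worst-case calls for identification at $\sigma=1/\sqrt2$, with $\chi\ge12$ and large $d\ge\Lambda^{20}$.

| Solver | Calls |
|---|---|
| Douglas–Rachford or Dykstra, zero start | $\Omega(\chi\sqrt d)$ |
| Algorithm 1 without the cap | $\Omega(\sqrt\chi\,d^{1/4})$ |
| Algorithm 1 | $\mathcal O(\sqrt\chi\log d)$ |
| Every solver | $\Omega(\sqrt\chi\log d)$ |

## 5 CONCLUSION

In high dimension, identifying the active manifold of (P) takes $\Theta(\sigma^{-1}\sqrt\chi\log d)$ affine projections. On polyhedra, so does any gradient estimate that beats the trivial guess by a constant. The results are worst-case statements in an oracle model. They do not restrict solvers that read and factor the constraint matrix, or warm starts that already carry information about the current input. Algorithm 1 must be told the parameters. The constant $d_0$ is very large, and we have not optimized the exponents $20$ and $1/12$. The optimal cost in smaller dimension remains open.

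## REPRODUCIBILITY STATEMENT

There are no numerical experiments. Appendices A2–A4 contain all proofs. Besides (2), they use four standard results, each stated where it is needed: the rates of FISTA and of conjugate gradients, Hoeffding's inequality, and the conditional law of a Haar matrix.

# Appendix

## A1 ADDENDUM TO SECTION 1: EXTENDED RELATED WORK

**Identification bounds.** Díaz et al. (2026) treat general convex primal-dual problems without strict complementarity. Their local bound is quadratic in the ratio of the initial distance to a stability radius. In our class that ratio can be of order $\chi\sqrt d$. For linear programs, Xiong (2024) bounds the time to find the optimal basis using the ratio of the solution's $\ell_1$ norm to its smallest nonzero entry. Theorem 1 concerns a narrower problem than the first of these and a different one from the second. Its bound is logarithmic in $d$.

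The ingredients of Theorem 1 are familiar. Restarted dual acceleration appears in Necoara & Patrascu (2014), and error bounds from strict complementarity in Ding & Udell (2023). Bounding the multipliers amounts to an exact penalty. What we add is a dimension-free growth constant that turns out to be optimal. The constant-speed drift behind Proposition 1 is one of the regimes described by Boley (2013).

**Query lower bounds.** Our chain is modeled on the tridiagonal quadratic of Nesterov (2018), and we make it a projector by a dilation in the manner of Halmos (1950). Revealing one link per round follows pointer chasing (Nisan & Wigderson, 1993) and parallel lower bounds (Nemirovski, 1994). Conditioning on a partly revealed Haar matrix is used by Chewi et al. (2024), Dereziński et al. (2026) and Shamir (2026). Comparing a planted law with an invariant one through a likelihood ratio follows Simchowitz et al. (2018).

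Wu & Fang (2026) prove randomized lower bounds over simplices, which also lack rotation invariance. They reduce from an ill-conditioned linear system. Here the final system is well conditioned and the hidden object is the support itself. Lemmas 2 and 3 supply the new step, which is to hide sign vectors inside Haar rotations.

## A2 ADDENDUM TO SECTION 2: PROOF OF THEOREM 1

Steps 1 and 2 establish quadratic growth on $\mathcal B$. Step 3 applies FISTA, and Step 4 treats the gradient. Fix $\lambda\in\mathcal B$ and put $\Delta=\lambda-\lambda^\star$. Write $\Delta=\Delta_N+\Delta_T$ with $\Delta_N\in\mathcal N$ and $\Delta_T\perp\mathcal N$.

**Step 1: the cap controls the tangent part.** We claim that

$$\|\Delta_T\|^2\le4\chi\langle\bar y,\lambda\rangle. \tag{5}$$

Since $\lambda^\star\in\mathcal N$, the vector $\Delta_T$ is the component of $\lambda$ orthogonal to $\mathcal N$. Lines and apex cones contribute zero to both sides. For any other cone write $\lambda_i=(x,t)$, so that $\|x\|\le t\le\tau$.

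For an interior cone, $\langle\bar y_i,\lambda_i\rangle\ge\nu t$ and $\|\lambda_i\|^2\le2\tau t$.

For a boundary cone, put $u=\langle e,x\rangle\in[-t,t]$. Then $\langle\bar y_i,\lambda_i\rangle=b(t+u)\ge\nu(t+u)/2$. The squared component of $\lambda_i$ orthogonal to $(-e,1)$ is

$$\|x\|^2-u^2+\tfrac12(t+u)^2\le\tfrac12(t+u)(3t-u)\le2\tau(t+u).$$

Summing over the cones gives (5).

**Step 2: quadratic growth.** By (1), $\nabla F(\lambda^\star)=\bar y$ and

$$F(\lambda)-F(\lambda^\star)=\tfrac12\|P\Delta\|^2+\langle\bar y,\lambda\rangle\ge0.$$

Assumption B gives $\lambda^\star\in\mathcal B$, so $\lambda^\star$ minimizes $F$ over $\mathcal B$. Assumption C gives $\sigma\|\Delta_N\|\le\|P\Delta\|+\|\Delta_T\|$. Together with (5),

$$\|\Delta\|^2\le\sigma^{-2}\big(2\|P\Delta\|^2+3\|\Delta_T\|^2\big)\le12\Lambda^2\big(F(\lambda)-F(\lambda^\star)\big). \tag{6}$$

**Step 3: restarts.** For a convex function with 1-Lipschitz gradient on a closed convex set, $k$ steps of FISTA from $\lambda^0$ give a feasible point with gap at most $2\|\lambda^0-\lambda^\star\|^2/(k+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4). By (6), each run of $\lceil10\Lambda\rceil$ steps at least halves the distance to $\lambda^\star$.

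Initially this distance is at most $\tau\sqrt d$, so at the end it is at most $\nu/3$. Each eigenvalue of $\lambda_i$ is then within $\sqrt2\nu/3<\nu/2$ of the corresponding eigenvalue of $\lambda_i^\star$. In the interior, boundary and apex states, $\lambda_i^\star$ has zero, one and two nonzero eigenvalues respectively. Each nonzero eigenvalue is at least $\nu$. The report is therefore correct.

**Step 4: the gradient.** Since $Pu=\Pi_{\mathcal C_1}(u)-\Pi_{\mathcal C_1}(0)$, each product with $P$ costs one call once $\Pi_{\mathcal C_1}(0)$ is known. Apply conjugate gradients from zero to the system in (2), whose spectrum lies in $[\sigma^2,1]$. The energy-norm bound (Saad, 2003) gives

$$\|P(v-v^k)\|\le2\Big(\frac{1-\sigma}{1+\sigma}\Big)^k\|Pv\|\le2e^{-2\sigma k}\|c\|.$$

The last inequality uses $Pv=(P-J)c$, where $P-J$ is an orthogonal projector. Return $\hat g=Pc-Pv^k$. ∎

## A3 ADDENDUM TO SECTION 3: THE HARD INSTANCE AND PROOFS

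Scaling an instance changes neither $\mathcal A$ nor $J$, so we take $\tau=6$ and $\nu=6/\chi\le1/2$. Throughout, $d$ exceeds a sufficiently large absolute constant.

### A3.1 The construction

**Parameters.** Put

$$n=\lfloor d^{3/5}\rfloor,\qquad\eta=n^{-2},\qquad m=\lceil\Lambda\ln d/100\rceil,\qquad L=\lfloor1/(2\sigma^2)\rfloor,\qquad\gamma=\nu/L.$$

Define $\kappa>0$ by $\cosh\kappa=1+2\gamma$. Since $L\ge1/(4\sigma^2)$, we have $\kappa\le2\sqrt\gamma\le10/\Lambda$. For $0\le j\le m+1$ let

$$\alpha_j=2\sqrt L\,\cosh\big(\kappa(m+\tfrac12-j)\big).$$

Then

$$\alpha_{m+1}=\alpha_m,\qquad\alpha_{j-1}+\alpha_{j+1}=(2+4\gamma)\alpha_j\quad(1\le j\le m). \tag{7}$$

For $1\le j\le m$ set $k_j=\lfloor\alpha_j^2/(2L)\rfloor\ge2$ and $\xi_j=\alpha_j/\sqrt{2Lk_j}$. Thus $1\le\xi_j\le\sqrt{3/2}$.

**The block $\mathcal C_2$.** We work in $\mathbb R^D\otimes\mathbb R^n$. The coordinates of $\mathbb R^D$ are called *sites*, and each site carries a copy of $\mathbb R^n$.

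- Group $0$ has two free sites, with basis vectors $f_0$ and $g_0$.
- Group $j\in\{1,\dots,m\}$ has one free site $g_j$ and $2Lk_j$ constrained sites. Of these, $k_j$ are *plus* sites, $k_j$ are *minus* sites, and the rest are *carriers*.

The block $\mathcal C_2$ requires every coordinate at a constrained site to be nonnegative.

We have $k_j\le2e^{2\kappa m}=\mathcal O(d^{1/5})$, $L\le d^{1/10}$ and $m=\mathcal O(d^{1/20}\ln d)$. Hence $D=\mathcal O(d^{7/20}\ln d)\le d^{2/5}$ and $Dn\le d$. We pad to dimension $d$ with free coordinates on which $P$ and all the data vanish.

Let $\beta=1+\gamma-\nu\in[\tfrac12,1]$. For $j\ge1$, define vectors in $\mathbb R^D$, supported on the constrained sites of group $j$, by the following entries in units of $\xi_j$.

| | plus | minus | carrier |
|---|---|---|---|
| $\alpha_jf_j$ | $1$ | $-1$ | $1$ |
| $w_j$ | $-\nu$ | $\nu$ | $0$ |
| $u_j=(1+\gamma)\alpha_jf_j+w_j$ | $\beta$ | $-\beta$ | $1+\gamma$ |
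| $\ell_j$ | $\beta$ | $\beta$ | $2(1+\gamma)$ |
| $r_j$ | $\nu$ | $\nu$ | $0$ |

The vectors $f_j,g_j$ for $0\le j\le m$ are orthonormal. Let $S$ be the projector onto their orthogonal complement in $\mathbb R^D$. Since $\langle w_j,\alpha_jf_j\rangle=-2k_j\nu\xi_j^2=-\gamma\alpha_j^2$, we get

$$\langle u_j,f_j\rangle=\alpha_j,\qquad Su_j=u_j-\alpha_jf_j=\gamma\alpha_jf_j+w_j. \tag{8}$$

**The block $\mathcal C_1$ and the input.** The hidden data are orthogonal $n\times n$ matrices $O_1,\dots,O_m$ and a vector $a_0\in\mathbb R^n$. Put $a_j=O_ja_{j-1}$, $p_j=(g_j+f_j)/\sqrt2$ and $q_j=(g_j-f_j)/\sqrt2$. For $1\le j\le m$ define

$$U_jx=\tfrac1{\sqrt2}\big(p_{j-1}\otimes x+q_j\otimes O_jx\big),\qquad P=S\otimes I+\sum_{j=1}^mU_jU_j^\top. \tag{9}$$

The $U_j$ are isometries. Their ranges are orthogonal to each other and to the range of $S\otimes I$, so $P$ is an orthogonal projector.

With $r=\sum_jr_j\otimes\mathbf 1$ and $\ell=\sum_j\ell_j\otimes\mathbf 1$, set

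$$\mathcal C_1=r+\operatorname{range}P,\qquad y=r-\ell+\alpha_0f_0\otimes a_0.$$

Only $a_0$ and the $O_j$ vary between instances.

**Lemma 1 (The active set encodes the signs).** *Suppose $\|a_j-s_j\|\le2\eta$ with $s_j\in\{\pm1\}^n$ for $1\le j\le m$. Then the instance lies in $\mathcal P(d,\nu,\chi,\sigma)$. Its active set $\mathcal A$ contains every carrier coordinate. In group $j$, it contains coordinate $i$ of the plus sites if $s_{j,i}=1$, and coordinate $i$ of the minus sites if $s_{j,i}=-1$. It contains nothing else.*

*Proof.* Let $\mathcal A$ be the stated set. We check the angle, construct an approximate solution of (1), and correct it.

**Step 1: the angle.** For each pair $(j,i)$, the set $\mathcal A$ omits $k_j$ constrained sites, which carry a fraction $1/(2L)$ of $\|f_j\|^2$. For $v$ supported on $\mathcal A$, Cauchy–Schwarz gives

$$\|Pv\|^2\ge\|(S\otimes I)v\|^2=\|v\|^2-\sum_{j,i}\langle f_j\otimes e_i,v\rangle^2\ge\frac{\|v\|^2}{2L}\ge\sigma^2\|v\|^2.$$

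**Step 2: the chain.** Let $X=\sum_{j=0}^m\alpha_jf_j\otimes a_j$. Then $(S\otimes I)X=0$ and $U_j^\top X=\frac12(\alpha_{j-1}-\alpha_j)a_{j-1}$. Hence

$$PX=\sum_{j=1}^m\frac{\alpha_{j-1}-\alpha_j}{2\sqrt2}\big(p_{j-1}\otimes a_{j-1}+q_j\otimes a_j\big).$$

By (7), the restriction of $PX$ to the constrained sites of group $j$ is

$$\tfrac14(2\alpha_j-\alpha_{j-1}-\alpha_{j+1})\,f_j\otimes a_j=-\gamma\alpha_jf_j\otimes a_j.$$

Combining this with (8), we obtain on the constrained coordinates

$$P\Big(\alpha_0f_0\otimes a_0+\sum_{j\ge1}u_j\otimes a_j\Big)=\sum_{j\ge1}w_j\otimes a_j. \tag{10}$$

**Step 3: an approximate solution.** Put $\hat\lambda=\ell+\sum_ju_j\otimes s_j$ and $\hat z=r+\sum_jw_j\otimes s_j$. At a coordinate of group $j$ with sign $s$, their entries in units of $\xi_j$ are:

| | plus | minus | carrier |
|---|---|---|---|
| $\hat\lambda$ | $\beta(1+s)$ | $\beta(1-s)$ | $(1+\gamma)(2+s)$ |
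| $\hat z$ | $\nu(1-s)$ | $\nu(1+s)$ | $0$ |

So $\hat\lambda$ has support $\mathcal A$, with entries there in $[1,5.6]$. The vector $\hat z$ vanishes on $\mathcal A$ and is at least $2\nu$ on the other constrained coordinates.

We have

$$\Pi_{\mathcal C_1}(y+\hat\lambda)=r+P\Big(\alpha_0f_0\otimes a_0+\sum_ju_j\otimes s_j\Big).$$

By (10), this equals $\hat z+\zeta$ on the constrained coordinates, where $\zeta$ is the restriction to those coordinates of

$$\sum_jw_j\otimes(a_j-s_j)-P\sum_ju_j\otimes(a_j-s_j).$$

All entries of $u_j$ and $w_j$ are at most $2$ in absolute value. Thus $\|\zeta\|\le8\sqrt D\,\eta=\mathcal O(1/d)$. Since $\nu\sigma^2=6\Lambda^{-2}\ge6d^{-1/10}$, it follows that $\|\zeta\|\le\nu\sigma^2/4$.

**Step 4: correction.** By Step 1 there is $h$ supported on $\mathcal A$ with $(Ph)_{\mathcal A}=\zeta_{\mathcal A}$ and $\|h\|\le\nu/4$. Put $\lambda^\star=\hat\lambda-h$. Its entries on $\mathcal A$ lie in $[\nu,6]$.

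On the constrained coordinates, $\Pi_{\mathcal C_1}(y+\lambda^\star)=\hat z+\zeta-Ph$. This vanishes on $\mathcal A$ and is at least $\nu$ on the remaining ones. So (1) and Assumptions A–C hold. ∎

### A3.2 Hiding sign vectors in rotations

Let $\mathbb S$ be the sphere of radius $\sqrt n$ in $\mathbb R^n$, with uniform probability measure $\mu$. For $s\in\{\pm1\}^n$ let

$$K_s=\Big\{a\in\mathbb S:\langle a,s\rangle\ge\sqrt{n(n-\eta^2)}\Big\}.$$

This cap has base radius $\eta$ and diameter $2\eta$, and it contains $s$. The caps are disjoint. Let $\phi$ be the density, with respect to $\mu$, of the uniform law on their union.

For a subspace $V$ and $z\in V$, the *slice* $\{a\in\mathbb S:\Pi_Va=z\}$ is a sphere of radius $\sqrt{n-\|z\|^2}$. Write $\mu_{V,z}$ for its uniform probability measure.

**Lemma 2 (Tail bound on every slice).** *Let $n$ be large, $k=\dim V\le n^{1/4}$ and $\|z\|^2\le n^{7/12}$. For every unit vector $x\perp V$,*

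$$\int\phi(a)\,\mathbf 1\{|\langle x,a\rangle|\ge n^{1/6}\}\,d\mu_{V,z}(a)\le\exp(-n^{1/3}/3).$$

*Proof.* We bound the contribution of one cap and then count the caps that contribute. The two bounds contain the factors $e^{\|z\|^2/2}$ and $e^{-\|z\|^2/2}$, which cancel.

**Step 1: one cap.** On an $N$-dimensional sphere of radius $\rho$, a cap smaller than a hemisphere with base radius $\eta$ has normalized measure between

$$\frac{(\eta/\rho)^N}{2(N+1)}\qquad\text{and}\qquad\frac{(\eta/\rho)^N}2.$$

For the lower bound, compare the cap with its base, and use that the volumes of unit balls satisfy $v_{N+1}\le2v_N$. For the upper bound, enclose the solid cap in the half-ball on the same base, and use monotonicity of surface area for convex bodies.

Let $\rho=\sqrt{n-\|z\|^2}$. If $K_s$ meets the slice, the intersection is a cap of the slice with diameter at most $2\eta<2\rho$. It is therefore smaller than a hemisphere, with base radius at most $\eta$. Hence

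$$\frac{\mu_{V,z}(K_s)}{\mu(K_s)}\le n\,\frac{(\eta/\rho)^{n-k-1}}{(\eta/\sqrt n)^{n-1}}\le n\Big(\frac{\sqrt n}\eta\Big)^k\Big(1-\frac{\|z\|^2}n\Big)^{-n/2}\le n^{1+5k/2}\exp\Big(\frac{\|z\|^2}2+\frac{\|z\|^4}{2n}\Big).$$

The last step uses $-\ln(1-u)\le u+u^2$ for $0\le u\le1/2$.

**Step 2: counting caps.** Put $t=n^{1/6}$ and $w=z+tx$, so that $\|w\|^2=\|z\|^2+t^2\le n$. Suppose $K_s$ contains a point $a$ of the slice with $\langle x,a\rangle\ge t$. Then $\langle w,a\rangle\ge\|w\|^2$, and so $\langle w,s\rangle\ge\|w\|(\|w\|-2\eta)$.

Hoeffding's inequality states that at most a fraction $e^{-u^2/2}$ of the sign vectors satisfy $\langle w,s\rangle\ge u\|w\|$, for $u\ge0$. The fraction of such $s$ is therefore at most

$$\exp\big(-\tfrac12(\|w\|-2\eta)^2\big)\le\exp\big(1-\tfrac12\|z\|^2-\tfrac12t^2\big).$$

The same bound holds with $-x$ in place of $x$.

**Step 3: combination.** On $K_s$ we have $\phi=2^{-n}/\mu(K_s)$. The integral is thus at most

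$$2n^{1+5k/2}\exp\Big(1+\frac{\|z\|^4}{2n}-\frac{t^2}2\Big)\le\exp\big(\mathcal O(n^{1/4}\ln n)-\tfrac12n^{1/3}\big).$$

For large $n$ this proves the lemma. ∎

**The hard distribution.** Fix $b\in\mathbb S$. Under a reference law $\mathbb Q$, let $R_0,\dots,R_m$ be independent Haar orthogonal matrices, and put

$$a_j=R_jb,\qquad O_j=R_jR_{j-1}^\top.$$

Then $O_ja_{j-1}=a_j$, and the $a_j$ are independent and uniform on $\mathbb S$. Define the hard law $\mathbb P$ by

$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{j=0}^m\phi(a_j).$$

Under $\mathbb P$, each $a_j$ almost surely lies in a cap $K_{s_j}$, so Lemma 1 applies.

**Probes.** We analyze an observer with more information than a solver. All indices $0,\dots,m$ start *closed*. The observer acts adaptively, may use independent coins, and has two moves.

- It may *open* an index $j$ and learn $R_j$.
- It may *probe* a closed index $j$ with a vector $x$. It then learns $v=R_j^\top x$, and $R_iv$ for every closed index $i$.

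**Lemma 3 (Probes do not find the signs).** *Let $n$ be large, and suppose the observer makes at most $n^{1/4}$ probes. With $\mathbb P$-probability at least $1-(m+1)n^{1/4}\exp(-n^{1/3}/3)$, every probe $(j,x)$ satisfies*

$$|\langle x,a_j\rangle|\le n^{7/24}\|x\|.$$

*Proof.* Let $W$ be the span of the vectors $v$ returned so far. The history determines $R_i|_W$ for each closed index $i$.

**Step 1: the conditional law under $\mathbb Q$.** We use the following standard fact (Meckes, 2019, Chapter 1; Shamir, 2026, Lemma 3). Conditioned on its restriction to a subspace, a Haar matrix is uniform among the orthogonal matrices with that restriction. The same holds for its transpose.

Each move is a sequence of observations of the form $R_i$, $R_i^\top x$ or $R_iv$. Each observation concerns one matrix, and its argument is determined by earlier observations. By induction, the matrices are conditionally independent given the history. Each closed $R_i$ is uniform among the orthogonal matrices with the known restriction to $W$.

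In particular, a closed $a_j$ has conditional law $\mu_{V,z}$, where $V=R_jW$ and $z=R_j\Pi_Wb$.

**Step 2: normalizing the probes.** The answer to the component of $x$ in $R_jW$ is already known. We may therefore replace each probe by its normalized component orthogonal to $R_jW$, and skip it if that component is zero.

The returned vectors are then orthonormal, and $\langle v,b\rangle=\langle x,a_j\rangle$. Call a normalized probe *large* if $|\langle x,a_j\rangle|\ge n^{1/6}$. As long as no probe has been large,

$$\|\Pi_Wb\|^2\le n^{1/4}\cdot n^{1/3}=n^{7/12}. \tag{11}$$

**Step 3: the first large probe.** Fix $l$ and $j$, and let $\mathcal H$ be the history just before the $l$-th normalized probe. Let $E$ be the event that this probe occurs, is made on index $j$, and follows no large probe. The event $E$ is determined by $\mathcal H$.

Conditional independence under $\mathbb Q$ gives

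$$\mathbb P(E\cap\{\text{large}\})=\mathbb E_{\mathbb Q}\Big[\mathbf 1_E\;\mathbb E_{\mathbb Q}\big[\phi(a_j)\mathbf 1_{\text{large}}\mid\mathcal H\big]\;\mathbb E_{\mathbb Q}\Big[\prod_{i\ne j}\phi(a_i)\Bigm|\mathcal H\Big]\Big].$$

On $E$, bound (11) holds. By Step 1 and Lemma 2, the first conditional expectation is at most $\exp(-n^{1/3}/3)$ there. The second is nonnegative and has $\mathbb Q$-mean one. Hence

$$\mathbb P(E\cap\{\text{large}\})\le\exp(-n^{1/3}/3).$$

Sum over $l$ and $j$. Outside an event of the stated probability, (11) holds at the end. Every original probe has $R_j^\top x\in W$, and therefore

$$|\langle x,a_j\rangle|=|\langle R_j^\top x,\Pi_Wb\rangle|\le n^{7/24}\|x\|.\qquad∎$$

### A3.3 Proof of Theorem 2

Step 1 simulates the solver by an observer that never opens index $m$. Steps 2 and 3 turn the two outputs into probes of that index, and Step 4 applies Lemma 3. We stop the solver at its budget on every input, so the simulation is also defined under $\mathbb Q$.

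**Step 1: simulation.** We have $\Pi_{\mathcal C_1}(u)=r+P(u-r)$. By (9), this can be computed from one product with each $O_j$ and one with each $O_j^\top$. The arguments of these products are read directly from $u$.

If indices $j-1$ and $j$ are both closed, a probe of $j-1$ gives a product with $O_j$, and a probe of $j$ gives a product with $O_j^\top$. The observer answers all offline calls in this way. It then opens index $0$, which determines $y$.

At the start of round $t$, exactly the indices $0,\dots,t-1$ are open. For all calls in this round, the observer first obtains the products for the links $j\ge t+1$ by probing. It then opens index $t$. The matrices $O_1,\dots,O_t$ are now known, so it can complete every answer.

The solver uses fewer than $m$ rounds, so index $m$ remains closed.

**Step 2: the active set.** Fix a plus site of group $m$. Put $x_i=1$ if its $i$-th coordinate belongs to $\hat{\mathcal A}$, and $x_i=-1$ otherwise. By Lemma 1, $\hat{\mathcal A}=\mathcal A$ implies $x=s_m$. The observer probes index $m$ with $x$.

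**Step 3: the gradient.** Since $k_m\ge2$, group $m$ has two plus sites, with basis vectors $h$ and $h'$. Define

$$c_i=\tfrac1{\sqrt2}(h-h')\otimes e_i,\qquad c=n^{-1/2}\sum_{i=1}^nc_i.$$

The $c_i$ are orthonormal, and they lie in $\operatorname{range}P$ because $S(h-h')=h-h'$.

If $s_{m,i}=-1$, then $c_i$ vanishes on $\mathcal A$, so $Jc_i=c_i$. If $s_{m,i}=1$, then $c_i$ is supported on $\mathcal A$, so $Jc_i=0$. In both cases

$$\langle c/2-Jc,\,c_i\rangle=\frac{s_{m,i}}{2\sqrt n}.$$

Put $x_i'=\langle c/2-\hat g,c_i\rangle$. By Bessel's inequality,

$$\|\hat g-Jc\|\ge\Big\|x'-\frac{s_m}{2\sqrt n}\Big\|. \tag{12}$$

The observer also probes index $m$ with $x'$.

**Step 4: conclusion.** The number of probes is at most $2md^{1/12}+2=\mathcal O(d^{2/15}\ln d)$. This is below $n^{1/4}$, which is of order $d^{3/20}$. Since $n^{1/3}$ is of order $d^{1/5}$, the failure probability in Lemma 3 is at most $\exp(-d^{1/6})$.

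Outside the failure event, $\|a_m-s_m\|\le2\eta$ gives

$$|\langle x,s_m\rangle|\le2n^{7/24}\|x\|,\qquad|\langle x',s_m\rangle|\le2n^{7/24}\|x'\|.$$

The first inequality excludes $x=s_m$, so $\hat{\mathcal A}\ne\mathcal A$.

The second bounds the distance from $s_m/(2\sqrt n)$ to the span of $x'$. With (12), it yields

$$\|\hat g-Jc\|\ge\tfrac12\sqrt{1-4n^{-5/12}}\ge\tfrac12-2n^{-5/12}\ge\tfrac12-d^{-1/5}.\qquad∎$$

### A3.4 Proof of Corollary 1

A solver with fewer than $\Lambda\ln d/100$ calls has fewer than that many rounds. It also has at most $d^{1/12}$ calls, because $\Lambda\le d^{1/20}$. By Theorem 2 and averaging, there is an instance on which its success probability is below $2/3$. This applies to both tasks, since $\frac12-d^{-1/5}>0.49$.

For the upper bounds, note that $\Lambda\ge\sqrt{24}$ and $\chi\le d^{1/10}$. The count in Theorem 1 is then at most $10\Lambda\ln d$ for large $d$. The gradient costs a further $\mathcal O(\sigma^{-1}\log d)$ calls. ∎

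## A4 ADDENDUM TO SECTION 4: PROOF OF PROPOSITION 1

The instance adds to $d-1$ active constraints an inactive one that is almost their normalized sum. Both iterations begin with a large multiplier on it and remove that multiplier slowly.

**Step 1: the instance.** Index the coordinates by $0,\dots,d-1$. Put $\bar e=(0,1,\dots,1)/\sqrt{d-1}$ and $A=\tau\sqrt{d-1}$, and define

$$\mathcal C_1=\{z:\langle e_0-\bar e,z\rangle=\nu\},\qquad y=\frac{\nu-A}2(e_0+\bar e),\qquad o=\Pi_{\mathcal C_1}(0)=\frac\nu2(e_0-\bar e).$$

Then $Py=y$, $Po=0$ and $\Pi_{\mathcal C_1}(u)=o+Pu$. The pair $\bar y=\nu e_0$, $\lambda^\star=A\bar e$ satisfies (1). Constraint $0$ has slack $\nu$, and every other constraint has multiplier $\tau$. For $v$ with $v_0=0$,

$$\|Pv\|^2=\|v\|^2-\tfrac12\langle\bar e,v\rangle^2\ge\tfrac12\|v\|^2.$$

So the instance lies in $\mathcal P(d,\nu,\chi,1/\sqrt2)$.

For $0\le\theta<M$, every entry of $y+\theta o$ is negative, and its $0$-th entry is $-\nu(M+1-\theta)/2<-\nu/2$.

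**Step 2: Douglas–Rachford.** Suppose $s=k\omega o$ with $k\omega<M$. Then every coordinate of $s+y$ is clipped, so $z=0$. Also $\Pi_{\mathcal C_1}(-s)=o$, so the next state is $(k+1)\omega o$. Since $\omega<2$, induction from $s=0$ gives (i).

**Step 3: the dual iteration.** We may assume $M>1$. The first step gives $\lambda^1=-y-o$. At every point $-y-\theta o$, the gradient of $F$ equals $o$. Hence, as long as $\theta_k<M$, the iterates are $\lambda^k=-y-\theta_ko$, where

$$\theta_1=1,\qquad\theta_2=2,\qquad\theta_{k+1}-\theta_k=1+\beta_k(\theta_k-\theta_{k-1})\quad(k\ge2).$$

The increments satisfy $1\le\theta_{k+1}-\theta_k\le k$, so $\theta_k\le k^2$. If $\beta_k\equiv0$, then $\theta_k=k$. By Step 1, $\lambda^k_0>\nu/2$ whenever $\theta_k<M$. This proves (ii). ∎
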